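# The Dimension Gap between Efficiency and Proper Efficiency for Vector Maximization with Respect to Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the domination cone $S\subseteq\mathbf R^p$, $p\ge3$, be closed, convex and pointed, with nonempty interior. In a concave vector maximization problem with $f(X)-S$ closed, the values that are properly efficient in Benson's sense are dense among the efficient values. We ask how far apart the Hausdorff dimensions of these two sets can be. For $p=3$, the largest possible difference is exactly the packing dimension of the set of extreme rays of $S$. For any $p\ge3$, suppose that the boundary of $S$ contains a nonflat $C^2$ piece, as it does when $S$ is semialgebraic and not polyhedral. We then construct a linear problem on a compact convex set whose properly efficient values lie on countably many segments, while its improperly efficient values have dimension $p-1$. This dimension cannot be replaced by positive $(p-1)$-dimensional measure.

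## 1. INTRODUCTION

Throughout, $S\subseteq\mathbf R^p$, $p\ge3$, is a closed convex pointed cone with nonempty interior, and $S^*$ is its dual cone. Given a nonempty set $X\subseteq\mathbf R^n$ and a function $f:X\to\mathbf R^p$, consider the problem

$$VMAX:\ f(x)\ \text{ subject to } x\in X.\tag{P}$$

**DEFINITION 1.1.** A value $y\in f(X)$ is *efficient* if $f(X)\cap(y+S)=\{y\}$.

Put $Y=f(X)-S$.

**DEFINITION 1.2** (Benson [3]). An efficient value $y$ is *properly efficient* if the closure of the cone generated by $Y-y$ meets $S$ only at $0$. Otherwise it is *improperly efficient*.

We write $E$ and $E_{\rm pr}$ for the sets of efficient and properly efficient values. We call (P) a *closed concave problem* if $X$ is convex, $f$ is concave with respect to $S$, and $Y$ is closed.

Benson proved that his definition agrees with Geoffrion's [10] for the orthant and with Borwein's [5] for concave problems. For concave problems he also obtained the following characterization [3, Theorem 4.2]:

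$$y\in E_{\rm pr}\iff y\text{ maximizes }\langle\lambda,\cdot\rangle\text{ on }Y\text{ for some }\lambda\in\operatorname{int}S^*.\tag{1.1}$$

How much of $E$ can this characterization miss? Without concavity, every efficient value may be improper [3, 13]. In a closed concave problem, however, $E_{\rm pr}$ is dense in $E$. This is the theorem of Arrow, Barankin and Blackwell [1], as extended to cones and closed convex sets in [11, 12]; see [7] for its limits in infinite dimensions. Density does not determine the relative size of the two sets.

The closest earlier results that we know concern the circular cone and are stated in another language. The balls contained in a convex body in $\mathbf R^{p-1}$, described by center and radius, form a convex subset of $\mathbf R^p$, and inclusion of balls is the order of the circular cone. The maximal balls are the efficient ones. A maximal ball of positive radius is properly efficient exactly when it touches the boundary more than once, and the centers of such balls form a set of dimension at most $p-2$. Rivière [15, 16] showed that the centers of all maximal balls can have dimension $p-1$, and that they do so for a typical convex body. For planar domains, Fremlin [9] proved that these centers have zero area, and Bishop and Hakobyan [4] gave an example of dimension two. Thus a difference of one in dimension is known to occur for the circular cone.

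In this paper we study how the difference depends on the cone. In Section 2 we define the dimension gap of $S$ and prepare the constructions. In Section 3 we determine the gap of every such cone in $\mathbf R^3$. Although the gap is defined by Hausdorff dimension, it equals the *packing* dimension of the extreme rays of $S$. In Section 4 we show that one curved $C^2$ piece of the boundary of $S$ forces the largest possible gap, $p-2$. We also show there that the improperly efficient values of a closed concave problem have zero surface measure. Section 5 contains concluding remarks.

## 2. THE DIMENSION GAP

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and $\mathcal H^s$ for Hausdorff measure. Recall that $\dim_P A$ is the infimum, over countable covers of $A$ by bounded sets, of the supremum of the upper box dimensions of the covering sets [8, Chapter 3]. The letters $c$ and $C$ denote positive constants whose values may change.

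**DEFINITION 2.1.** The *dimension gap* of $S$, denoted $\operatorname{gap}(S)$, is the supremum of $\dim_HE-\dim_HE_{\rm pr}$ over all closed concave problems with $E\neq\emptyset$.

**LEMMA 2.1.** *If a closed concave problem has more than one efficient value, then $\dim_HE_{\rm pr}\ge1$. Consequently $\operatorname{gap}(S)\le p-2$.*

*Proof.* By density there are distinct $y_0,y_1\in E_{\rm pr}$, with weights $\lambda_0,\lambda_1$ as in (1.1). We may assume that $E_{\rm pr}$ contains no segment. Then $y_i$ is the only maximizer of $\lambda_i$ on $Y$, and hence the sets $\{y\in Y:\langle\lambda_0,y\rangle\ge t\}$ are compact.

For $\langle\lambda_0,y_1\rangle<t<\langle\lambda_0,y_0\rangle$, let $y$ maximize $\lambda_1$ on this set. The constraint is active, since otherwise $y=y_1$. By the Lagrange multiplier theorem, with $y_0$ as Slater point, $y$ maximizes $\lambda_1+\kappa\lambda_0$ on $Y$ for some $\kappa\ge0$. Hence $y\in E_{\rm pr}$, and $\langle\lambda_0,E_{\rm pr}\rangle$ contains an interval.

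The last assertion follows because $E$ lies in the boundary of the convex set $Y$. ∎

We now fix coordinates. Put $d=p-1$. After a linear transformation, $e=(0,\dots,0,1)\in\operatorname{int}S$. Then

$$Q=\{\omega\in\mathbf R^d:(\omega,1)\in S^*\}$$

is compact and convex, with nonempty interior. Let $\gamma(z)=\max_{\omega\in Q}\langle z,\omega\rangle$, so that $-S=\{(z,t):t\le-\gamma(z)\}$.

We identify $y=(z,t)\in\mathbf R^p$ with the affine function $y(\omega)=\langle z,\omega\rangle+t$, and write $\nabla y=z$. Then $S$ consists of the affine functions that are nonnegative on $Q$. Up to positive factors, the functionals in (1.1) are the evaluations at points of $\operatorname{int}Q$.

Our examples come from the next lemma. For the circular cone in $\mathbf R^3$, the idea behind it is the correspondence between weighted disjoint chords and trees used by Mess [14]; see also [2].

**LEMMA 2.2.** *Let $L_1,L_2,\dots$ be affine functions, and put $C_j=\{\omega\in Q:L_j(\omega)\ge0\}$ and $H_j=\{\omega\in Q:L_j(\omega)=0\}$. Assume that*

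(a) *the sets $H_j$ are nonempty and pairwise disjoint;*

(b) *each compact subset of $\operatorname{int}Q$ meets only finitely many $C_j$;*

(c) *the series $\sum_j|\nabla L_j|\,\mathbf 1_{C_j}$ converges uniformly on $Q$.*

*For $\omega\in Q$ let $y_\omega=\sum_{j:L_j(\omega)>0}L_j$. Let $X$ be the closed convex hull of these points, and let $f$ be the identity. Then $X$ is compact, $E_{\rm pr}$ is contained in countably many segments, and $y_\omega\in E$ whenever $\omega$ lies in no $H_j$.*

*Proof.* Since $L_j$ vanishes somewhere on $Q$, its norm in $\mathbf R^p$ is at most $C|\nabla L_j|$. By (c), the points $y_\omega$ are well defined and bounded, so $X$ is compact. Put $h=\sum_j\max(L_j,0)$ on $Q$. Every $y\in X$ satisfies $y\le h$ on $Q$, and $y_\omega(\omega)=h(\omega)$.

Let $y\in E_{\rm pr}$. By (1.1), $y(\omega)=h(\omega)$ for some $\omega\in\operatorname{int}Q$. By (a) and (b), $y_\omega$ is a finite sum, and near $\omega$ the function $h$ equals either $y_\omega$ or $y_\omega+\max(L_i,0)$, where $L_i(\omega)=0$. Thus $y=y_\omega$ or $y\in y_\omega+[0,1]L_i$. Only countably many points and segments arise in this way.

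Now let $\omega$ lie in no $H_j$. For $\zeta\in Q$, the difference $h(\zeta)-y_\omega(\zeta)$ is the sum of $|L_j(\zeta)|$ over those $j$ for which exactly one of $L_j(\omega)$ and $L_j(\zeta)$ is positive. Each such term is at most $|\nabla L_j||\zeta-\omega|$, and any fixed $j$ ceases to occur as $\zeta\to\omega$. By (c),

$$h(\zeta)-y_\omega(\zeta)=o(|\zeta-\omega|).$$

If $y_\omega+s\in X$ with $s\in S$, then $0\le s\le h-y_\omega$ on $Q$. The affine function $s$ therefore vanishes on every segment in $Q$ issuing from $\omega$, so $s=0$. ∎

To bound dimensions from below we use the standard energy method in the following form. Consider a rooted tree, with root at level $0$, in which each node $u$ has $N_u$ children, $2\le N_u<\infty$. Let $\mu$ be the probability measure on its infinite branches obtained by choosing children uniformly. Let $\mu(u)$ be the measure of the branches through $u$.

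**LEMMA 2.3.** *Let $m,\sigma>0$. Let $z_\pi\in\mathbf R^d$ depend continuously on the branch $\pi$ and measurably on a random parameter. Suppose that, whenever $\pi,\pi'$ pass through distinct children $u',u''$ of a node of level $n$,*

$$|z_\pi-z_{\pi'}|\ge\Delta(u',u''),\qquad \operatorname{Prob}\{|z_\pi-z_{\pi'}|\le\rho\}\le C(2^n\rho)^m\quad(\rho>0),\tag{2.1}$$

*where the numbers $\Delta(u',u'')>0$ are not random. Suppose also that*

$$\sum_n2^{nm}\max_{u\text{ of level }n}\Big[\mu(u)N_u^{-2}\sum_{u'\ne u''}\Delta(u',u'')^{-\sigma}\Big]<\infty,\tag{2.2}$$

*the inner sum being over children of $u$. Then almost surely $\dim_H\{z_\pi\}\ge m+\sigma$.*

*Proof.* For $\pi,\pi'$ as in (2.1), the expectation of $|z_\pi-z_{\pi'}|^{-m-\sigma}$ is at most

$$C\int_{\Delta(u',u'')}^\infty\rho^{-m-\sigma-1}(2^n\rho)^m\,d\rho\le C2^{nm}\Delta(u',u'')^{-\sigma}.$$

The pairs of branches through $u',u''$ have measure $\mu(u)^2N_u^{-2}$, the diagonal has measure zero, and the numbers $\mu(u)$ on one level sum to one. Hence (2.2) shows that $\iint|z_\pi-z_{\pi'}|^{-m-\sigma}\,d\mu\,d\mu$ has finite expectation. A set carrying a probability measure of finite $s$-energy has Hausdorff dimension at least $s$ [8, Theorem 4.13]. ∎

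## 3. DIMENSION THEOREMS FOR THREE CRITERIA

In this section $p=3$, so $Q$ is planar. Let $\delta(S)$ be the packing dimension of the set of unit vectors that span extreme rays of $S$.

For a unit vector $v\in\mathbf R^2$, the vector $(v,-\gamma(v))$ fails to span an extreme ray of $-S$ exactly when $\gamma$ is linear near $v$. This happens exactly when $v$ is interior to the normal cone at a corner of $Q$. Let $A$ be the compact set of the remaining unit vectors. Since $\gamma$ is Lipschitz,

$$\dim_PA=\delta(S).$$

A point of $\partial Q$ is *smooth* if it has only one outer unit normal. That normal belongs to $A$.

**THEOREM 3.1.** *Let $p=3$, and let (P) be a closed concave problem with $\dim_HE_{\rm pr}<2$. Then $\dim_HE_{\rm pr}\le1$ and $\dim_HE\le1+\delta(S)$.*

*Proof.* We may assume that $E\ne\emptyset$. Since $e\in\operatorname{int}S$ and $Y-S=Y\neq\mathbf R^3$, we have $Y=\{(z,t):t\le-\varphi(z)\}$ for a finite convex function $\varphi$ satisfying

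$$\varphi(z+z')\le\varphi(z)+\gamma(z').\tag{3.1}$$

Thus $\varphi$ is Lipschitz and all its subgradients lie in $Q$. The sets $E$ and $E_{\rm pr}$ lie on the graph of $-\varphi$, so they have the same dimensions as their projections $D$ and $D_{\rm pr}$ to $\mathbf R^2$. By Definition 1.1 and (1.1),

$$z\in D\iff\varphi(z)<\varphi(z')+\gamma(z-z')\ \text{ for all }z'\ne z,\tag{3.2}$$

$$z\in D_{\rm pr}\iff\partial\varphi(z)\cap\operatorname{int}Q\ne\emptyset.\tag{3.3}$$

By (3.2), the complement of $D$ is $\sigma$-compact, so $D$ is a Borel set.

*Step 1. Every extreme point of every $\partial\varphi(z)$ lies in $\partial Q$.*

Otherwise, since exposed points are dense among extreme points, some $\partial\varphi(z)$ has a point $\omega_0\in\operatorname{int}Q$ exposed by a vector $w$. As $\tau\downarrow0$, any limit $\omega$ of subgradients at $z+\tau w$ belongs to $\partial\varphi(z)$. By monotonicity it satisfies $\langle w,\omega\rangle\ge\langle w,\omega_0\rangle$, so it equals $\omega_0$. Hence $\partial\varphi(z+\tau w)\subset\operatorname{int}Q$ for small $\tau>0$. By upper semicontinuity and (3.3), $D_{\rm pr}$ has an interior point, contrary to the hypothesis.

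In particular, $\varphi$ is not differentiable at any point of $D_{\rm pr}$. The nondifferentiability set of a convex function on $\mathbf R^2$ has $\sigma$-finite length [17, Section 2.2]. This proves the first assertion.

*Step 2. Removal of a set of dimension at most one.*

Let $Z(\omega)=\{z:\omega\in\partial\varphi(z)\}$. These convex sets have disjoint interiors, so only countably many have interior points. Suppose that $z\in Z(\omega)$ and that $v$ is an outer unit normal of $Q$ at $\omega$. The subgradient inequality and (3.1) give $\varphi(z+\tau v)=\varphi(z)+\tau\gamma(v)$ for $\tau>0$. Therefore

$$z+\tau v\in Z(\omega)\setminus D\qquad(\tau>0).\tag{3.4}$$

In particular, for $\omega\in\partial Q$, the set $D$ meets $Z(\omega)$ only in its boundary.

Let $D'$ be the Borel set of those $z\in D$ at which $\varphi$ is differentiable and $Z(\nabla\varphi(z))$ has no interior point. By Step 1 and the preceding remarks, $\dim_H(D\setminus D')\le1$. For $z\in D'$, Step 1 and (3.4) show that $\nabla\varphi(z)$ is a smooth point of $\partial Q$, with normal $v(z)\in A$, and that

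$$Z(\nabla\varphi(z))=z+\mathbf R_+v(z).\tag{3.5}$$

Both $\nabla\varphi$ and $v$ are continuous on $D'$.

*Step 3. Narrow sectors.*

For an arc $J\subset\partial Q$, let $\nu(J)$ be the arc of outer unit normals at its points. Given $z\in D'$ and $\varepsilon>0$, we find a point $z_0$ and an open arc $J\ni\nabla\varphi(z)$ with the following properties. We have $|z_0-z|<\varepsilon$, the length of $\nu(J)$ lies in $(0,\varepsilon)$, and

$$z'\in D',\ \ \nabla\varphi(z')\in J\quad\Longrightarrow\quad z'\in z_0+\mathbf R_+\nu(J).\tag{3.6}$$

Write $\omega=\nabla\varphi(z)$ and $v=v(z)$, and let $w$ be a unit vector orthogonal to $v$. Consider the convex functions

$$s\mapsto\varphi(z-\tau v+sw)-s\langle\omega,w\rangle .$$

For $\tau=0$ the only minimizer is $0$, by (3.5). For small $\tau>0$ there is therefore a minimizer $s_\tau$, and $s_\tau\to0$. Put $z_0=z-\tau v+s_\tau w$. Then $\partial\varphi(z_0)$ contains a point at which the coordinate $\langle\cdot-\omega,w\rangle$ vanishes. It does not contain $\omega$, by (3.5), and it shrinks to $\omega$ as $\tau\to0$.

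This coordinate is strictly monotone along $\partial Q$ near $\omega$. By Step 1, $\partial\varphi(z_0)$ must therefore contain points $a,b\in\partial Q$ on opposite sides of $\omega$. Let $J$ be the short open arc between them. Since $\omega\notin[a,b]$, this arc is not a segment. For small $\tau$, the line through $a$ and $b$ thus meets $Q$ in $[a,b]$, and $J$ is the part of $\partial Q$ in one of the open half-planes that it bounds. Call this half-plane $H$. The length of $\nu(J)$ is positive, and it tends to zero with $\tau$ because $\omega$ is smooth.

Let $z'\ne z_0$ be as in (3.6), and put $\omega'=\nabla\varphi(z')$. The affine function

$$L(\zeta)=\langle z'-z_0,\zeta\rangle-\varphi(z')+\varphi(z_0)$$

is nonpositive on $[a,b]\subseteq\partial\varphi(z_0)$ and nonnegative at $\omega'$. Every segment from $\omega'$ to a point of $Q\setminus H$ meets $[a,b]$, so $L\le0$ on $Q\setminus H$. Hence $L$ attains its maximum over $Q$ at a point of $J$, and $z'-z_0$ is an outer normal there. This proves (3.6).

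*Step 4. The covering estimate.*

Take $\beta>\beta'>\delta(S)$, and cover $A$ by countably many compact sets $A_i$ of upper box dimension less than $\beta'$. A Borel set of positive $\mathcal H^s$ measure has a compact subset of positive $\mathcal H^s$ measure [8, Theorem 4.10]. It thus suffices to prove $\mathcal H^{1+\beta}(K)=0$ for every compact $K\subseteq\{z\in D':v(z)\in A_i\}$.

Apply Step 3 at every point of $K$, with the same $\varepsilon<1$. Choose a minimal finite subfamily $\{J_j\}$ of the arcs that covers $\nabla\varphi(K)$. No point lies in more than two of them. Consequently, apart from the countably many normals of edges of $Q$, no unit vector lies in more than two of the arcs $\nu(J_j)$.

Let $\theta_j$ be the length of $\nu(J_j)$. Each $\nu(J_j)$ meets $A_i$, and the $2^{-k}$-neighborhood of $A_i$ in the circle has length at most $C2^{-k(1-\beta')}$. Hence at most $C2^{k\beta'}$ indices satisfy $2^{-k-1}<\theta_j\le2^{-k}$. It follows that

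$$\sum_j\theta_j^\beta\le C\varepsilon^{\beta-\beta'}.$$

The sectors (3.6) cover $K$, and their vertices are within distance one of $K$. The part of $K$ in the $j$th sector can be covered by $C/\theta_j$ discs of radius $\theta_j$. The sum of the $(1+\beta)$th powers of all these radii is at most $C\varepsilon^{\beta-\beta'}$. Letting $\varepsilon\to0$ completes the proof. ∎

The bound in Theorem 3.1 cannot be improved for any cone.

**THEOREM 3.2.** *Let $p=3$. There is a compact convex set $X\subset\mathbf R^3$ such that, with $f$ the identity, $E_{\rm pr}$ is contained in countably many segments and $\dim_HE=1+\delta(S)$.*

*Proof.* If $\delta(S)=0$, take a segment orthogonal to a vector of $\operatorname{int}S^*$. Suppose that $\delta(S)>0$, and fix $0<\sigma<\beta<\delta(S)$. As in the Venetian blind constructions of geometric measure theory, we shall repeatedly attach many nearly parallel segments at equally spaced points of a given segment.

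Let $A_0$ consist of the unit vectors $v$ whose supporting line meets $Q$ in a single smooth point, denoted $\omega(v)$. Since $Q$ has countably many edges and corners, $A\setminus A_0$ is countable. From a countable base of open arcs of the circle, take those that meet $A_0$ in a set of packing dimension at most $\beta$, and delete them from $A_0$. The remaining set $B$ is nonempty. Each of its nonempty relatively open subsets has packing dimension, and hence upper box dimension, greater than $\beta$.

*Step 1. Selection of caps.*

Let $v\in B$, and let $W$ be an open disc centered at $\omega(v)$ that does not contain $Q$. We claim that, for arbitrarily small $\theta>0$, there are $N\ge\theta^{-\beta}$ pairwise disjoint caps

$$C_k=\{\omega\in Q:\langle q_k,\omega\rangle\ge a_k\}\subset W,\qquad|q_k|=1,$$

and vectors $v_k\in B$, such that

$$\langle q_k,\omega(v_k)\rangle>a_k,\qquad|\sin\angle(q_k,v_k)|\ge\theta.\tag{3.7}$$

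Choose an open arc $U\ni v$ of length less than $\pi/2$ such that every point of $\partial Q$ with a normal in $U$ lies in $W$. For arbitrarily small $\theta$, the set $B\cap U$ contains $2N$ vectors at mutual angles at least $4\theta$, with $N\ge\theta^{-\beta}$. List them in order and divide them into $N$ consecutive pairs.

For a pair $v',v''$, consider the boundary arc from $\omega(v')$ to $\omega(v'')$ whose normals lie between $v'$ and $v''$. It is not a segment, since its ends are smooth and have different normals. Its convex hull is a cap contained in $W$. The cap's defining unit vector $q$ is a normal at the point of the arc farthest from the chord, so $q$ lies between $v'$ and $v''$. At least one of $v',v''$ therefore makes an angle of at least $2\theta$ with $q$. Take that one as $v_k$, and put $q_k=q$.

The arcs belonging to different pairs are disjoint, and hence so are their caps. Enlarging the caps slightly gives the first inequality in (3.7) and proves the claim.

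*Step 2. The tree.*

Each node $u$ carries data $C_u,q_u,a_u,v_u,\theta_u$ supplied by Step 1. For the root, use one cap from any application of that step.

Suppose that $u$ has level $n$. Secants of $\partial Q$ near the smooth point $\omega(v_u)$ are nearly tangent to it. By (3.7), there is thus an open disc $W_u\subset\{\langle q_u,\cdot\rangle>a_u\}$, centered at $\omega(v_u)$ and of diameter at most $2^{-n}$, such that

$$|\langle q_u,\omega-\omega'\rangle|\ge\tfrac12\theta_u|\omega-\omega'|\qquad(\omega,\omega'\in W_u\cap\partial Q).\tag{3.8}$$

Apply Step 1 to $v_u$ and $W_u$, with $\theta\le2^{-(n+1)^2}$, to obtain the $N_u$ children of $u$.

Each child's cap is the convex hull of an arc of $W_u\cap\partial Q$. By (3.8), $\langle q_u,\cdot\rangle$ maps these caps onto disjoint compact intervals. Number the children so that these intervals are $I_1<\dots<I_{N_u}$, and choose numbers $t_{u,k}$ with

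$$a_u<t_{u,1}<I_1<t_{u,2}<I_2<\dots<t_{u,N_u}<I_{N_u}.$$

Let the variables $b_u$ be independent and uniform on $(0,1]$. Define

$$L_{u,0}=2^{-n}b_u\big(\langle q_u,\cdot\rangle-a_u\big),\qquad L_{u,k}=2^{-n}N_u^{-1}\big(\langle q_u,\cdot\rangle-t_{u,k}\big)\quad(1\le k\le N_u).$$

These functions are negative on $Q\setminus C_u$. Their zero sets in $Q$ are distinct parallel chords of $C_u$ that miss the children's caps. The caps on each level are finite in number and disjoint, they meet $\partial Q$, and their diameters tend to zero with the level. Finally, $\sum_k|\nabla L_{u,k}|\le2^{1-n}$. Thus the family satisfies (a)–(c) of Lemma 2.2.

Along a branch $\pi=(u_0,u_1,\dots)$ the caps shrink to a point $\omega_\pi\in\partial Q$ that lies in none of the zero sets. If $u_{n+1}$ is child number $k_n$ of $u_n$, the gradient of the efficient value $y_{\omega_\pi}$ is

$$z_\pi=\sum_n2^{-n}\big(b_{u_n}+k_n/N_{u_n}\big)q_{u_n}.$$

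*Step 3. The dimension estimate.*

Suppose that $\pi$ and $\pi'$ pass through a node $u$ of level $n$, and then through its children $u'$ and $u''$, numbered $k\ne k'$. Each function $L$ of the family contributes the nonnegative amount

$$\big(\mathbf 1_{L(\omega_\pi)>0}-\mathbf 1_{L(\omega_{\pi'})>0}\big)\big(L(\omega_\pi)-L(\omega_{\pi'})\big)$$

to $\langle z_\pi-z_{\pi'},\omega_\pi-\omega_{\pi'}\rangle$. Keeping only the functions attached to $u$ and using (3.8), we obtain

$$|z_\pi-z_{\pi'}|\ge\Delta(u',u''):=2^{-n-1}\theta_u|k-k'|/N_u.$$

Moreover, $z_\pi-z_{\pi'}$ is the sum of $2^{-n-1}b_{u'}q_{u'}$ and a vector independent of $b_{u'}$. Hence (2.1) holds with $m=1$.

Since $\sigma<1$,

$$N_u^{-2}\sum_{u'\neq u''}\Delta(u',u'')^{-\sigma}\le C2^{n\sigma}\theta_u^{-\sigma}.$$

For $n\ge1$, the parent of $u$ has at least $\theta_u^{-\beta}$ children, so $\mu(u)\le\theta_u^\beta$. The $n$th term of (2.2) is therefore at most $C4^n2^{-n^2(\beta-\sigma)}$. By Lemma 2.3, we can fix the $b_u$ so that $\dim_H\{z_\pi\}\ge1+\sigma$.

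*Step 4. Attainment of the bound.*

Take $\sigma_i<\beta_i<\delta(S)$ with $\sigma_i\to\delta(S)$. The corresponding sets $B_i$ are uncountable, so we can choose distinct vectors $v^i\in B_i$. After passing to a subsequence, the points $\omega(v^i)$ are centers of disjoint discs whose diameters tend to zero. Carry out the construction in the $i$th disc with parameters $\sigma_i,\beta_i$, and multiply its affine functions by $2^{-i}$.

The union of these families still satisfies (a)–(c). Lemma 2.2 gives a set $X$ for which $E_{\rm pr}$ lies in countably many segments and $\dim_HE\ge1+\sigma_i$ for all $i$. Theorem 3.1 gives the reverse inequality. ∎

Lemma 2.1 and Theorems 3.1 and 3.2 together yield the following formula.

**COROLLARY 3.3.** *For $p=3$, $\operatorname{gap}(S)=\delta(S)$, and the supremum in Definition 2.1 is attained.*

**EXAMPLE.** Let $T$ be a compact subset of the unit circle with at least three points, and let $S$ be the convex cone generated by $T\times\{1\}$. Its extreme rays correspond to the points of $T$, so $\operatorname{gap}(S)=\dim_PT$.

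If $T$ has three points, then $S$ is a linear image of $\mathbf R^3_+$. Thus Geoffrion's definition has no gap with three criteria. If $T$ is a middle-thirds Cantor set in an arc, the gap is $\log2/\log3$. Finally, $T$ can have Hausdorff dimension zero and packing dimension one. The boundary of $S$ is then flat outside a set of Hausdorff dimension one, yet the gap is as large as for the circular cone.

## 4. DIMENSION THEOREMS FOR ANY NUMBER OF CRITERIA

We return to arbitrary $p\ge3$. Say that $S$ has a *curved piece* if some relatively open subset of $\partial S$ is a $C^2$ hypersurface whose second fundamental form is not identically zero. Equivalently, $\gamma$ is $C^2$ on some open set and its Hessian does not vanish identically there.

Every nonpolyhedral semialgebraic $S$ has a curved piece. Indeed, $\gamma$ is then $C^2$ on a dense open set with finitely many components. If its Hessian vanished on all of them, $\gamma$ would be the maximum of finitely many linear functions. The next theorem therefore applies to second-order cones, and to the positive semidefinite and copositive cones of matrices of order at least two.

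**THEOREM 4.1.** *Suppose that $S$ has a curved piece. There is a compact convex set $X\subset\mathbf R^p$ such that, with $f$ the identity, $E_{\rm pr}$ is contained in countably many segments and $\dim_H(E\setminus E_{\rm pr})=p-1$. In particular, $\operatorname{gap}(S)=p-2$.*

*Proof. Step 1. Local coordinates.*

On a smaller open set the Hessian of $\gamma$ has constant rank $r\ge1$. By homogeneity, $m=d-r\ge1$. Choose orthogonal coordinates $q=(a,b)\in\mathbf R^r\times\mathbf R^m$ such that $D^2_{aa}\gamma$ is invertible at a point of this set. Then $q\mapsto(\xi,b)=(\nabla_a\gamma(q),b)$ has a $C^1$ inverse $q(\xi,b)$ near a product $U\times V$ of closed balls.

The map $\nabla\gamma(q(\xi,b))$ has rank $r$, and its first $r$ coordinates are $\xi$. It is therefore independent of $b$; denote it by $\eta(\xi)\in\partial Q$. Within the chart, the points $q(\xi,b)$ with fixed $\xi$ are exactly the points of the normal cone of $Q$ at $\eta(\xi)$. This cone is convex, so $q(\xi,b)$ is affine in $b$.

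There is a constant $M\ge1$ such that, for $\xi,\xi'\in U$, $b,b'\in V$, $\omega\in Q$ and $q=q(\xi,b)$,

$$|q|\le M,\qquad|q-q(\xi',b)|\le M|\xi-\xi'|,\qquad|q-q(\xi',b')|\ge|\xi-\xi'|/M,\tag{4.1}$$

$$\gamma(q)-\langle q,\omega\rangle\ge M^{-2}|\omega-\eta(\xi)|^2,\qquad\gamma(q)-\langle q,\eta(\xi')\rangle\le M^2|\xi-\xi'|^2.\tag{4.2}$$

Here (4.1) follows from compactness. For (4.2), Taylor's theorem and the global Lipschitz property of $\gamma$ give, uniformly in $\xi$ and $b$,

$$\gamma(q+w)\le\gamma(q)+\langle\eta(\xi),w\rangle+C|w|^2\qquad(w\in\mathbf R^d).$$

For the first inequality, combine this with $\langle q+w,\omega\rangle\le\gamma(q+w)$ and take $w=(\omega-\eta(\xi))/(2C)$. For the second, apply it at $q(\xi',b)$ with $w=q-q(\xi',b)$.

*Step 2. The tree.*

Take $\theta_0$ small and put $\theta_{n+1}=\theta_n^3$. Label the root by the center of $U$. If a node $u$ of level $n$ has label $\xi_u$, its children are labeled by the points of the lattice $\xi_u+4M^2\theta_{n+1}\mathbf Z^r$ within distance $\theta_n/(2M^2)$ of $\xi_u$. All descendants of $u$ then have labels within $\theta_n$ of $\xi_u$, so all labels lie in $U$. Also,

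$$N_u\ge c(\theta_n/\theta_{n+1})^r\ge2.\tag{4.3}$$

Let the variables $b_u$ be independent and uniform on $V$. Put $q_u=q(\xi_u,b_u)$ and

$$L_u=2^{-n}\big(\langle q_u,\cdot\rangle-\gamma(q_u)+M^{-2}\theta_n^2\big).$$

By (4.2), the cap $C_u=Q\cap\{L_u\ge0\}$ contains $\eta(\xi_u)$ and lies within distance $\theta_n$ of it. Since $|\eta(\xi)-\eta(\xi')|\ge|\xi-\xi'|$, the caps of distinct children of $u$ are disjoint. If $\omega$ belongs to a child's cap and $\theta_0<1/(2M^3)$, then

$$\gamma(q_u)-\langle q_u,\omega\rangle\le\theta_n^2/(4M^2)+M\theta_{n+1}<M^{-2}\theta_n^2.$$

Thus $L_u>0$ on the children's caps. Since $|\nabla L_u|\le2^{-n}M$, conditions (a)–(c) of Lemma 2.2 hold. Each branch $\pi=(u_0,u_1,\dots)$ gives an efficient value with gradient

$$z_\pi=\sum_n2^{-n}q_{u_n}.$$

*Step 3. The dimension estimate.*

Let $\pi$ pass through the child $u'$ of a node $u$ of level $n$. The weights $2^{n-k}$, $k>n$, sum to one. By (4.1) and affinity in $b$, the vector $2^n\sum_{k>n}2^{-k}q_{u_k}$ is within $M\theta_{n+1}$ of $q(\xi_{u'},\bar b)$ for some $\bar b\in V$. If $\pi'$ passes through another child $u''$, it follows that

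$$|z_\pi-z_{\pi'}|\ge2^{-n}\Big(\frac{|\xi_{u'}-\xi_{u''}|}M-2M\theta_{n+1}\Big)\ge\Delta(u',u''):=\frac{2^{-n}|\xi_{u'}-\xi_{u''}|}{2M}.$$

The last $m$ coordinates of $z_\pi-z_{\pi'}$ form the sum of $2^{-n-1}b_{u'}$ and a vector independent of $b_{u'}$. This proves (2.1).

For $0<\sigma<r$, comparison of the lattice sum with an integral gives

$$N_u^{-2}\sum_{u'\ne u''}\Delta(u',u'')^{-\sigma}\le C2^{n\sigma}\theta_n^{-\sigma}.$$

By (4.3), $\mu(u)\le c^{-n}(\theta_n/\theta_0)^r$. The $n$th term of (2.2) is thus at most $C^{n+1}\theta_n^{r-\sigma}$, and the series converges. Applying Lemma 2.3 along a sequence $\sigma\uparrow r$, we obtain $\dim_HE=m+r=p-1$ almost surely. Since $\dim_HE_{\rm pr}\le1<p-1$, the set $E\setminus E_{\rm pr}$ has the same dimension. The value of the gap now follows from Lemma 2.1. ∎

Full dimension in Theorem 4.1 cannot be strengthened to positive measure. Related results for the circular order are Fremlin's theorem mentioned above and the theorem of Chruściel, Fu, Galloway and Howard [6] on the endpoints of generators of horizons. The following proof needs no regularity of $\partial S$.

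**THEOREM 4.2.** *In every closed concave problem, $\mathcal H^{p-1}(E\setminus E_{\rm pr})=0$.*

*Proof.* For a convex body $K$ with nonempty interior, let $D(K)$ and $D_{\rm pr}(K)$ be the projections along $e$ of its efficient and properly efficient points. As at the start of the proof of Theorem 3.1, these points lie on a Lipschitz graph over $\mathbf R^d$.

Let $K$ be the intersection of $Y$ with a large closed ball. An improperly efficient value interior to the ball is improperly efficient for $K$, because a local maximum of a linear function on $Y$ is global. It therefore suffices to prove $\operatorname{vol}D(K)\le\operatorname{vol}D_{\rm pr}(K)$.

Let $\Sigma(K,\cdot)$ be the surface area measure of $K$ on the unit sphere. By (1.1) and the area formula,

$$\operatorname{vol}D_{\rm pr}(K)=\int_{\operatorname{int}S^*}\langle\lambda,e\rangle\,\Sigma(K,d\lambda).$$

Let $B$ be a compact convex base of $S$. The measure $\Sigma(K-\varepsilon B,\cdot)$ is a polynomial in $\varepsilon\ge0$ whose coefficients are finite measures [17, Section 5.1]. Therefore

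$$\operatorname{vol}D_{\rm pr}(K-\varepsilon B)\to\operatorname{vol}D_{\rm pr}(K)\qquad(\varepsilon\downarrow0).\tag{4.4}$$

If $y$ is efficient for $K$, then $y\notin K-\varepsilon B-S$. Hence $y-te$ is a boundary point of this closed convex set for some $t>0$. A nonzero outer normal $\lambda$ at that point belongs to $S^*$ and satisfies

$$\langle\lambda,y\rangle-t\langle\lambda,e\rangle=\max_K\langle\lambda,\cdot\rangle-\varepsilon\min_B\langle\lambda,\cdot\rangle.$$

Thus $\varepsilon\min_B\langle\lambda,\cdot\rangle\ge t\langle\lambda,e\rangle>0$, which means that $\lambda\in\operatorname{int}S^*$. It follows that $y-te$ belongs to $K-\varepsilon B$ and is properly efficient there. So $D(K)\subseteq D_{\rm pr}(K-\varepsilon B)$ for every $\varepsilon>0$, and (4.4) completes the proof. ∎

## 5. CONCLUSION

In closed concave problems, the values excluded by Benson's definition have zero surface measure, but they can have much larger dimension than the values retained. For a cone with a curved piece, the strictly positive weights in (1.1) may reach only countably many segments of an efficient set of dimension $p-1$. For three criteria, the largest possible loss of dimension is exactly the packing dimension of the extreme rays of the cone. Since Benson's and Borwein's definitions agree on concave problems, the same conclusions hold for Borwein's. We have not determined the gap for $p\ge4$ when the cone has no curved piece.

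## REFERENCES

1. K. J. Arrow, E. W. Barankin, and D. Blackwell, Admissible points of convex sets, in "Contributions to the Theory of Games," Vol. II, pp. 87–91, Princeton Univ. Press, Princeton, N.J., 1953.
2. R. Benedetti and F. Bonsante, Canonical Wick rotations in 3-dimensional gravity, *Mem. Amer. Math. Soc.* **198** (2009).
3. H. P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, *J. Math. Anal. Appl.* **71** (1979), 232–241.
4. C. J. Bishop and H. Hakobyan, A central set of dimension 2, *Proc. Amer. Math. Soc.* **136** (2008), 2453–2461.
5. J. Borwein, Proper efficient points for maximizations with respect to cones, *SIAM J. Control Optim.* **15** (1977), 57–63.
6. P. T. Chruściel, J. H. G. Fu, G. J. Galloway, and R. Howard, On fine differentiability properties of horizons and applications to Riemannian geometry, *J. Geom. Phys.* **41** (2002), 1–12.
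7. A. Daniilidis, C. A. De Bernardi, and E. Miglierina, ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509.
8. K. Falconer, "Fractal Geometry," 2nd ed., Wiley, Chichester, 2003.
9. D. H. Fremlin, Skeletons and central sets, *Proc. London Math. Soc.* (3) **74** (1997), 701–720.
10. A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* **22** (1968), 618–630.
11. R. Hartley, On cone-efficiency, cone-convexity and cone-compactness, *SIAM J. Appl. Math.* **34** (1978), 211–222.
12. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* **36** (1982), 387–407.
13. N. T. T. Huong and N. D. Yen, Improperly efficient solutions in a class of vector optimization problems, arXiv:2008.00491.
14. G. Mess, Lorentz spacetimes of constant curvature, *Geom. Dedicata* **126** (2007), 3–45.
15. A. Rivière, Dimension de Hausdorff de la nervure, *Geom. Dedicata* **85** (2001), 217–235.
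16. A. Rivière, Hausdorff dimension of cut loci of generic subspaces of Euclidean spaces, *J. Convex Anal.* **14** (2007), 823–854.
17. R. Schneider, "Convex Bodies: The Brunn–Minkowski Theory," 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
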